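# MUST A DIFFERENTIABLE EXISTENTIAL QUANTIFIER COUNT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper examines the existential quantifier in gradient-based rule learning. Differentiable Logic Programming (DLP) uses a loss with two exponents $\alpha>\beta$ whose local minima are symbolic rules. However, it evaluates $\exists$ as a sum, so it scores a rule by its groundings instead of its precision. We ask whether this counting can be removed without losing the guarantee. With one quantifier it cannot. Every quantifier that keeps the guarantee gives $n$ true witnesses a value of at least $(n/e)^{\beta/\alpha}$, and the $\ell_{\alpha/\beta}$ norm is the smallest homogeneous one. If we only require lossless rounding, the optimal exponent is $\max\{0,1-\alpha+\beta\}$. With two quantifiers the obstruction disappears. Using the maximum on positive instances and the clipped sum on negative instances gives an exact relaxation of precision, with lossless rounding and only symbolic local minima.

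## 1 INTRODUCTION

Differentiable rule learners replace a search over formulas by an optimization over real weights. Two things are expected of such a relaxation. Its solutions should be rules, so that they can be read. It should also give each rule its true score, so that the rules it prefers are good ones.

The paper *Differentiable Logic Programming for Probabilistic Reasoning*, which we call DLP, addresses the first requirement. It raises attention weights to a power $\alpha$ on positive instances and $\beta$ on negative instances. Its Theorem 4.4 states that for $\alpha>\beta>1$ every local minimum of a tree-structured network is one-hot. The second requirement is left unmet: because $\exists$ is a sum, an instance with a thousand proofs counts as a thousand instances. DLP notes this mismatch, describes its proxy as near-optimal (Corollary 4.5), and tests a clipped variant (Appendix G.3).

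The sum looks like an incidental choice, since fuzzy logic offers many quantifiers that agree with $\exists$ on Boolean inputs. In this paper, we show that none of them keeps the guarantee, and we determine how much counting is necessary. For symbolic local minima the answer depends on the ratio $\alpha/\beta$. For lossless rounding it depends on the difference $\alpha-\beta$. We then show that both requirements can be met, at the cost of the original forward pass, by using different quantifiers on positive and negative instances.

## 2 RELATED WORK

The closest work is DLP. Its sparsity theorem is the case $r=1$ of our Theorem 4.2(3). Among other rule learners, Neural LP (Yang et al. (2017)) and DRUM (Sadeghian et al. (2019)) sum over groundings, while $\partial$ILP (Evans & Grefenstette (2018)) takes a maximum. Tena Cucala et al. (2022) and Wang et al. (2024) show that counting obstructs the extraction of equivalent Datalog programs, and they propose max-based models. Compared with them, we study the optima of the training objective rather than the function computed by a trained model.

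Another line of work compares fuzzy operators. Van Krieken et al. (2022) and Badreddine et al. (2022) analyze their gradients and recommend generalized means, which are normalized $\ell_r$ norms. Capucci et al. (2026) relate losses derived from quantitative logics to the satisfaction of specifications. Gerlach (2026) shows that argmax rounding of a globally optimal logic gate network can be suboptimal. Thus neither $\ell_r$ quantifiers nor individual rounding failures are new. To our knowledge, lower bounds over all quantifiers and the resulting thresholds are.

Our positive results use ideas from combinatorial optimization. Bühler et al. (2013) show by Lovász extensions that every constrained ratio of nonnegative set functions has a tight relaxation. So the existence of *some* tight relaxation of precision is known. We obtain one inside the LP-tree and also control its local minima. Rounding by coordinatewise convexity appears in Ageev & Sviridenko (2004) and Wang et al. (2022). The clipped sum is the relaxation of a clause used by Goemans & Williamson (1994), and propagating paired convex and concave bounds goes back to McCormick (1976).

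## 3 PRELIMINARY

### 3.1 QUANTIFIERS AND LP-TREES

**Quantifiers.** A *quantifier* is a family of continuous, symmetric, coordinatewise nondecreasing maps $E:[0,\infty)^n\to[0,\infty)$, $n\ge1$, such that

$$E(a)=a,\qquad E(a_1,\dots,a_n,0)=E(a_1,\dots,a_n).$$

These conditions imply $E\ge\max$. We write $g_n(a)=E(a,\dots,a)$ with $n$ arguments. We call $E$ *Boolean* if $g_n(1)=1$ for all $n$, and *homogeneous* if $E(c\mathbf a)=cE(\mathbf a)$ for $c>0$.

The norms $\ell_r$, $1\le r\le\infty$, are homogeneous quantifiers. DLP uses $\ell_1$. Every continuous t-conorm $\oplus$ gives a Boolean quantifier. Examples are the maximum, the noisy-or $1-\prod_i(1-a_i)$, and the clipped sum $\min\{1,\sum_i a_i\}$. Formally we extend $\oplus$ by $\max\{\max_i a_i,\bigoplus_i\min\{a_i,1\}\}$, although a Boolean quantifier only receives inputs in $[0,1]$ in an LP-tree.

**LP-trees.** An LP-tree is a formula tree whose leaves are atoms or negated atoms. Its inner nodes are conjunctions, existential quantifiers and *gates* $[F_1|\cdots|F_k]$. Each gate has its own attention vector in the probability simplex. Leaves take their truth values in the background $\mathcal S_{\mathcal B}$, which has a finite domain $\mathcal V$. For an exponent $\gamma\ge1$ and a quantifier $E$, inner nodes are evaluated by

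$$F\wedge F'\mapsto FF',\qquad \exists y:F\mapsto E\big((F(y))_{y\in\mathcal V}\big),\qquad [F_1|\cdots|F_k]\mapsto\sum_i w_i^\gamma F_i .$$

The value at the root is $\psi(\mathbf x;\gamma,E)$. For $E=\ell_1$ this is the construction of DLP for an arbitrary grammar, with negations applied to atoms.

A gate is *used* if every gate above it gives positive weight to the branch containing it. A setting $\mathbf w$ of the attention vectors is *discrete* if every used gate is one-hot. It then selects a rule. The *groundings* of a rule at $\mathbf x$ are the satisfying assignments to its bound variables.

### 3.2 PROBLEM STATEMENT

Fix $\alpha\ge\beta\ge1$. We are given finite sets $\mathcal S_{\mathcal P},\mathcal S_{\mathcal N}$ of positive and negative instances with weights $\omega_{\mathbf x}>0$. For a pair of quantifiers $(E^+,E^-)$, let

$$A(\mathbf w)=\sum_{\mathbf x\in\mathcal S_{\mathcal P}}\omega_{\mathbf x}\psi(\mathbf x;\alpha,E^+),\qquad B(\mathbf w)=\sum_{\mathbf x\in\mathcal S_{\mathcal N}}\omega_{\mathbf x}\psi(\mathbf x;\beta,E^-).$$

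Put $h=A/B$, with $h=0$ if $A=0$ and $h=\infty$ if $B=0<A$. The loss is $\mathcal L=-\log h$. For $E^\pm=\ell_1$ it is the DLP proxy up to an additive constant.

The *odds* of a rule are the weight of the positives it covers divided by the weight of the negatives it covers, with the same conventions. A rule with odds $o$ has precision $o/(1+o)$. We study two guarantees, each required for every LP-tree and all data.

- **Sparsity.** Every local maximum of $h$ with $A,B>0$ is discrete.
- **Tightness.** For every $\mathbf w$ there is a discrete $\mathbf w'$ with $h(\mathbf w')\ge h(\mathbf w)$.

A single quantifier $E$ is *sparse* or *tight* if the pair $(E,E)$ is.

## 4 MODEL

### 4.1 OVERVIEW

We begin with the two obvious ways to stop counting.

**Example 4.1** (Two failed repairs). *Consider $\exists y:R(x,y)\wedge[P_1(y)|P_2(y)]$ with attention $(t,1-t)$.*

*First use the clipped sum. Take a positive instance with $m\ge2$ neighbors in $P_1$ and a negative instance with one. Then $h=\min\{1,mt^\alpha\}/t^\beta$. Its maximum is $m^{\beta/\alpha}$, attained at $t=m^{-1/\alpha}$, while the best rule scores $1$.*

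*Now use the maximum. Take two positive instances, with one neighbor in $P_1$ and one in $P_2$ respectively, and a negative instance with one neighbor of each kind. Then $h=(t^\alpha+(1-t)^\alpha)/\max\{t,1-t\}^\beta$, which has a strict local maximum at $t=1/2$.*

Sec. 4.2 shows that every other Boolean quantifier also fails to be sparse. But in the example, clipping causes trouble on a positive instance and the maximum on a negative one. This suggests the construction in Sec. 4.3. All proofs are in the appendix.

### 4.2 LEARNING WITH ONE QUANTIFIER

**Theorem 4.2** (Sparse quantifiers). *Let $\alpha>\beta\ge1$.*

1. *Every sparse quantifier satisfies $g_n(1)\ge(n/e)^{\beta/\alpha}$ for all $n$. In particular, no Boolean quantifier is sparse.*
2. *Every homogeneous sparse quantifier satisfies $E(\mathbf a)\ge\|\mathbf a\|_{\alpha/\beta}$ for all $\mathbf a$.*
3. *The norm $\ell_r$ is sparse if and only if $r\le\alpha/\beta$.*

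We assume no smoothness, convexity or associativity of $E$. Part (1) needs sparsity on just one network, which has two quantifier nodes and one trainable parameter. Tightness has a different threshold.

**Theorem 4.3** (Tight quantifiers). *Let $\alpha\ge\beta\ge1$, and define $q\in[1,\infty]$ by $1/q=\max\{0,1-\alpha+\beta\}$.*

1. *Every tight quantifier satisfies $g_n(1)\ge c_E\,n^{1/q}$ for some $c_E>0$ and all $n$.*
2. *Every homogeneous tight quantifier satisfies $E(\mathbf a)\ge\|\mathbf a\|_q$ for all $\mathbf a$.*
3. *The norm $\ell_r$ is tight if and only if $r\le q$.*
4. *If $\alpha=\beta$, the sum is the only tight quantifier.*

Hence a tight Boolean quantifier exists exactly when $\alpha\ge\beta+1$. The experiments of DLP use $\alpha=\beta$, where tightness forces its choice of the sum. These bounds translate into a loss of precision.

**Corollary 4.4** (Price of counting). *Consider problems in which every rule has at most $M$ groundings at each instance.*

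1. *With the quantifier $\ell_r$, a rule maximizing $h$ has odds at least $M^{-2/r}$ times the best odds.*
2. *Let $E$ be any quantifier, $G=g_M(1)$ and $0<\lambda<1$. There is a problem with two rules in which $h$ strictly prefers a rule of odds $1/G$ to a rule of odds $\lambda G$.*

*For $\alpha>\beta$, the best worst-case factor of a sparse quantifier therefore lies between $(M/e)^{2\beta/\alpha}$ and $M^{2\beta/\alpha}$. The factor of the sum is $M^2$.*

### 4.3 LEARNING WITH TWO QUANTIFIERS

We define the *split proxy* by

$$E^+(\mathbf a)=\max_i a_i,\qquad E^-(\mathbf a)=\min\Big\{1,\sum_i a_i\Big\}.\tag{1}$$

It uses the same network and parameters as the DLP proxy, and the same number of operations up to a constant factor.

**Theorem 4.5** (Exact proxy). *For $\alpha\ge\beta\ge1$, the split proxy has the following properties.*

1. *At every discrete point, $h$ equals the odds of the selected rule.*
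2. *It is tight. From any $\mathbf w$ with $A(\mathbf w)>0$ we can find a rule of precision at least $1/(1+e^{\mathcal L(\mathbf w)})$, using at most one evaluation of $h$ per attention entry.*
3. *If $\alpha>\beta$, it is sparse.*
4. *If some rule covers a positive instance, then $A>0$ whenever all attention entries are positive.*

So the maximum of $h$ equals the best odds of any rule the network expresses. When this value is positive and finite and $\alpha>\beta$, the global minimizers of $\mathcal L$ are exactly the discrete points selecting rules of maximum precision.

The maximum in Eq. 1 is not differentiable at ties. This cannot be avoided.

**Proposition 4.6** (Corners are necessary). *Suppose $(E^+,E^-)$ is sparse or tight, and $E^+$ is Boolean. Then $E^+$ fails to be differentiable at points $(a,a)$ with $a>0$ arbitrarily small. If the pair is sparse and $E^+$ comes from a continuous t-conorm, then $E^+=\max$.*

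Under the sum, $1-F$ can be negative and does not express $\neg\exists$. The split proxy supports full first-order logic. Write $F^+$ and $F^-$ for the values of a node in the evaluations defining $A$ and $B$.

**Proposition 4.7** (Arbitrary negations). *Let $\alpha\ge\beta=1$. Allow negations at any node, with $(\neg F)^\pm=1-F^\mp$. Then parts (1) and (2) of Theorem 4.5 still hold.*

## 5 CASE STUDIES

Table 1 applies the results to common quantifiers. Its fourth row follows from Proposition 4.6, since both operators are smooth at small positive arguments.

Table 1: Guarantees for $\alpha>\beta\ge1$.

| Quantifier | Value of $n$ groundings | Sparse | Tight |
|---|---|---|---|
| Sum (DLP) | $n$ | always | always |
| $\ell_r$ | $n^{1/r}$ | iff $1/r\ge\beta/\alpha$ | iff $1/r\ge1-\alpha+\beta$ |
| Maximum | $1$ | never | iff $\alpha\ge\beta+1$ |
| Clipped sum, noisy-or | $1$ | never | never |
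| Split proxy | $1$ | always | always |

For instance, take $\alpha=8$, $\beta=2$ and at most $10^4$ groundings. The optimum of the DLP proxy can miss the best odds by a factor approaching $10^8$. The norm $\ell_4$ reduces this factor to $100$, and no sparse quantifier reduces it below $60$. For the split proxy it is $1$.

## 6 CONCLUSION

With a single quantifier, counting is necessary for the guarantees of DLP. The optimal exponent is $\beta/\alpha$ for symbolic local minima and $\max\{0,1-\alpha+\beta\}$ for lossless rounding. Using two quantifiers removes counting and keeps both guarantees. These are worst-case results about the objective, with conjunction fixed to be the product. They do not imply that gradient descent reaches a global optimum, and we have not evaluated the split proxy experimentally.

## REFERENCES

- *Differentiable Logic Programming for Probabilistic Reasoning* (DLP). Manuscript.
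- A. Ageev, M. Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*, 2004.
- S. Badreddine, A. d'Avila Garcez, L. Serafini, M. Spranger. Logic tensor networks. *Artif. Intell.*, 2022.
- T. Bühler, S. Rangapuram, S. Setzer, M. Hein. Constrained fractional set programs and their application in local clustering and community detection. *ICML*, 2013.
- M. Capucci, R. Atkey, C. Grellois, E. Komendantskaya, M. Daggitt. Adequate losses via quantitative linear logic. arXiv:2605.13348, 2026.
- R. Evans, E. Grefenstette. Learning explanatory rules from noisy data. *JAIR*, 2018.
- T. Gerlach. Task-aware discretization of differentiable logic gate networks. arXiv:2609.33747, 2026.
- M. Goemans, D. Williamson. New 3/4-approximation algorithms for the maximum satisfiability problem. *SIAM J. Discrete Math.*, 1994.
- G. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Math. Program.*, 1976.
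- A. Sadeghian, M. Armandpour, P. Ding, D. Z. Wang. DRUM: End-to-end differentiable rule mining on knowledge graphs. *NeurIPS*, 2019.
- D. Tena Cucala, B. Cuenca Grau, B. Motik. Faithful approaches to rule learning. *KR*, 2022.
- E. van Krieken, E. Acar, F. van Harmelen. Analyzing differentiable fuzzy logic operators. *Artif. Intell.*, 2022.
- H. Wang, N. Wu, H. Yang, C. Hao, P. Li. Unsupervised learning for combinatorial optimization with principled objective relaxation. *NeurIPS*, 2022.
- X. Wang, D. Tena Cucala, B. Cuenca Grau, I. Horrocks. Faithful rule extraction for differentiable rule learning models. *ICLR*, 2024.
- F. Yang, Z. Yang, W. Cohen. Differentiable learning of logical rules for knowledge base reasoning. *NeurIPS*, 2017.

## A PROOF OF THEOREM 4.2

Throughout the appendix, $p=\alpha/\beta$ and $\delta=\alpha-\beta$. Instance weights are $1$ unless stated otherwise.

### A.1 TEST NETWORKS

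Take one binary predicate $R$ and unary predicates $P_1,\dots,P_k$. We use the networks

$$\exists y_1:R(x,y_1)\wedge\cdots\wedge\exists y_L:R(y_{L-1},y_L)\wedge[P_1(y_L)|\cdots|P_k(y_L)]\wedge\theta(y_L).\tag{2}$$

Here the quantifiers are nested, and $\theta$ is a possibly empty formula built from $R$, $\wedge$ and $\exists$. The background is a forest with $R$ directed away from the roots, and the instances are the roots.

For a rooted tree $S$ whose leaves all have the same depth, let $E_S(a_1,\dots,a_N)$ be the result of placing the $a_j$ at the leaves and applying $E$ at each inner node. This function is continuous, nondecreasing and at least $\max_j a_j$. Let $\mathcal C$ be the set of all numbers $E_S(1,\dots,1)$. It contains every $g_n(1)$, including $1$.

Adding a path above the root of $S$ does not change its value. So finitely many elements of $\mathcal C$ can be realized by trees of one common depth. Let $\theta$ be a chain of quantified $R$-steps of that length. We can hang these trees below the leaves of a tree $S$ of depth $L$, and label each leaf $j$ of $S$ with a predicate $P_{i_j}$ or leave it unlabelled. This gives an instance of value

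$$E_S(c_1w_{i_1}^\gamma,\dots,c_Nw_{i_N}^\gamma)\qquad\text{for any } c_j\in\mathcal C\cup\{0\}.\tag{3}$$

In particular, a path gives $w_i^\gamma$ under every quantifier. From now on we specify instances by their values.

When $k=2$ we write $\mathbf w=(t,1-t)$. For a sparse pair, if $B>0$ on $[t_1,t_2]$, then

$$h(t)\le\max\{h(t_1),h(t_2)\}\qquad(t_1\le t\le t_2).\tag{4}$$

Otherwise $h$ would attain a positive maximum inside the interval, and that point is not discrete.

### A.2 THE LOWER BOUND

We first show that a sparse quantifier produces arbitrarily large numbers. We then use these numbers as coefficients to obtain the sharp exponent.

**Lemma A.1.** *If $(E^+,E^-)$ is sparse, then $g^+_m(a)\,a^{-1/p}$ is nondecreasing on $(0,1]$ for every $m$, where $g_m^+$ is defined from $E^+$.*

**Proof:** Take a positive instance $g_m^+(t^\alpha)$ and negative instances $t^\beta$ and $(1-t)^\beta$, the last with weight $\varepsilon$. Then $B>0$ and $h(0)=0$, so $h$ is nondecreasing by Eq. 4. Let $\varepsilon\to0$ and put $a=t^\alpha$. ∎

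**Lemma A.2.** *If $E$ is sparse, then $g_n(1)\to\infty$.*

**Proof:** Take positive instances $t^\alpha$ and $(1-t)^\alpha$. As the negative instance, take a star with $m$ leaves labelled $P_1$ and $m$ labelled $P_2$. Then $h(t)=h(1-t)$, so Eq. 4 gives $h(1/2)\le h(t)$ for $t>1/2$. By Lemma A.1,

$$\frac{2^{1-\alpha}}{g_{2m}(2^{-\beta})}\le\frac{t^\alpha+(1-t)^\alpha}{g_m(t^\beta)}\le\frac{t^\alpha+(1-t)^\alpha}{(2t)^{\beta/p}\,g_m(2^{-\beta})}.$$

Thus $g_{2m}(2^{-\beta})\ge\rho(t)\,g_m(2^{-\beta})$, where

$$\rho(t)=\frac{2^{1-\alpha}(2t)^{\beta/p}}{t^\alpha+(1-t)^\alpha}.$$

We have $\rho(1/2)=1$ and $\rho'(1/2)=2\beta/p>0$. Fix $t>1/2$ with $\rho(t)>1$. Then $g_{2^j}(1)\ge\rho(t)^j2^{-\beta}\to\infty$, and $g_n(1)$ is nondecreasing in $n$. ∎

**Lemma A.3** (Adding a witness). *Let $E$ be sparse and $p>1$. Let $c_1,\dots,c_{j-1},b\in\mathcal C$ and $f(s)=E_S(c_1,\dots,c_{j-1},s,0,\dots,0)$. Then*

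$$f(b)^p\ge f(0)^p+b^p/e.$$

**Proof:** Put $v=f(0)$ and $a=pv/(p-1)$. If $a\le b$, then $v^p\le(1-1/p)^pb^p\le b^p/e$. The claim follows from $f(b)\ge b$ and $1-1/e>1/e$.

Suppose $a>b$, so that $v>0$. Let $\kappa=(a-v)/a^p=a^{1-p}/p$. By Lemma A.2 we may choose $C=g_m(1)>a$ as large as we wish. Take positive instances $t^\alpha$ and $(1-t)^\alpha$ with weights $\kappa C^p$ and $v$, and the negative instance

$$E_S\big(c_1(1-t)^\beta,\dots,c_{j-1}(1-t)^\beta,\;Ct^\beta,\;0,\dots,0\big).$$

This value is positive for all $t$, since $v>0$ forces $j\ge2$. For $s\in[0,a]$ put $t_s=(s/C)^{1/\beta}$. Then $Ct_s^\beta=s$ and $C^pt_s^\alpha=s^p$. As $C\to\infty$ we have $t_s\to0$, so

$$h(t_s)\longrightarrow H(s)=\frac{v+\kappa s^p}{f(s)}.$$

Now $H(0)=1$ and $H(a)=a/f(a)\le1$. Applying Eq. 4 to $t_0<t_b<t_a$ and taking the limit gives $H(b)\le1$, that is, $f(b)\ge v+\kappa b^p$. By convexity of $z\mapsto z^p$,

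$$f(b)^p-v^p\ge pv^{p-1}\kappa b^p=(1-1/p)^{p-1}b^p\ge b^p/e.\qquad∎$$

Summing over the leaves gives

$$E_S(c_1,\dots,c_N)^p\ge e^{-1}\sum_jc_j^p\qquad(c_j\in\mathcal C).\tag{5}$$

A star with all $c_j=1$ proves part (1). This case uses only Eq. 2 with $L=1$, $k=2$ and $\theta(y)=\exists z:R(y,z)$.

### A.3 HOMOGENEOUS QUANTIFIERS

The set $\mathcal C$ is closed under $E$, by joining trees of equal depth under a new root. If $E$ is homogeneous, $\mathcal C$ is also closed under products, by attaching a copy of one tree to each leaf of another.

**Lemma A.4.** *Suppose $E$ is homogeneous and $E(c,1)>c$ for all $c\in\mathcal C$. Then the positive multiples of vectors in $\mathcal C^n$ are dense in $[0,\infty)^n$.*

**Proof:** The ratios of elements of $\mathcal C$ form a multiplicative group $\Gamma$. Since $E(1,1)>1$, the set $\mathcal C$ is unbounded. The elements $E(c,1)/c=E(1,1/c)$ of $\Gamma$ exceed $1$ and tend to $1$ as $c\to\infty$. Hence $\Gamma$ is dense in $(0,\infty)$. Clearing denominators turns any vector in $\Gamma^n$ into one in $\mathcal C^n$. ∎

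For part (2) we use the standard tensor power trick. Let $\mathbf c\in\mathcal C^n$, let $S$ be the complete $n$-ary tree of depth $L$, and put $c_{i_1}\cdots c_{i_L}$ at the leaf $(i_1,\dots,i_L)$. By homogeneity, Eq. 5 becomes

$$E(\mathbf c)^{pL}\ge e^{-1}\|\mathbf c\|_p^{pL}.$$

Letting $L\to\infty$ gives $E(\mathbf c)\ge\|\mathbf c\|_p$. Lemma A.3 gives $E(c,1)>c$, so Lemma A.4 and continuity extend the inequality to all vectors.

### A.4 SUFFICIENCY

Let $E^+$ be any norm $\ell_r$. Let $E^-$ be either $\ell_s$ with $1\le s\le p$, or the clipped sum. Call a gate *exposed* if it is used and all gates above it are one-hot.

Fix an exposed gate with attention $(w_1,\dots,w_k)$, and freeze all other gates. Put $u_i=w_i^\alpha$, so that $w_i^\beta=u_i^{1/p}$. The defining formulas extend $A$ and $B$ to all $\mathbf u\in[0,\infty)^k$. For the clipped sum we use the formula $\min\{1,\sum_i a_i\}$ on this whole domain.

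**Lemma A.5.** *For $p\ge1$, the function $A(\mathbf u)$ is convex and positively homogeneous, and $B(\mathbf u)^p$ is concave.*

**Proof:** Follow the path from the gate to the root. Because the network is a tree, each step multiplies by a nonnegative factor independent of $\mathbf u$, applies a quantifier, or passes through a one-hot gate. At the end we take a weighted sum over instances.

The positive evaluation starts from nonnegative linear functions of $\mathbf u$. All of these operations preserve nonnegativity, convexity and homogeneity.

For the negative evaluation, let $\mathcal K$ be the class of nonnegative functions $f$ with $f^p$ concave. It contains each $u_i^{1/p}$, and it is closed under nonnegative scaling and under $f\mapsto\min\{1,f\}$. It is also closed under $\ell_s$ for $1\le s\le p$, including sums. Indeed,

$$\|(f_y)_y\|_s^p=\Big(\sum_y(f_y^p)^{s/p}\Big)^{p/s},$$

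and $\mathbf z\mapsto(\sum_yz_y^\sigma)^{1/\sigma}$ is concave and nondecreasing on the nonnegative orthant for $0<\sigma\le1$. Thus $B\in\mathcal K$. ∎

It follows that $B$ is concave. Since $B(\mathbf 0)\ge0$, it also follows that $B(\lambda\mathbf u)\le\lambda^{1/p}B(\mathbf u)$ for $\lambda\ge1$.

**Lemma A.6.** *If $\alpha>\beta$, every such pair $(E^+,E^-)$ is sparse.*

**Proof:** Consider a point that is not discrete and has $A,B>0$. Let $\eta$ be its value of $h$. A highest used gate that is not one-hot is exposed. We may assume that $u_1,u_2>0$ at this gate.

The simplex constraint reads $Z(\mathbf u)=\sum_iu_i^{1/\alpha}=1$. Choose $\mathbf v\ne0$, supported on the first two coordinates, along which the derivative of $Z$ at $\mathbf u$ is zero. Since $\alpha>1$, strict concavity gives $Z(\mathbf u\pm\varepsilon\mathbf v)<1$ for small $\varepsilon>0$.

The function $A-\eta B$ is convex and vanishes at $\mathbf u$. So one of the two points $\mathbf u'=\mathbf u\pm\varepsilon\mathbf v$ has $h(\mathbf u')\ge\eta$. Put $\lambda=Z(\mathbf u')^{-\alpha}>1$. Then $\lambda\mathbf u'$ is feasible, and

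$$h(\lambda\mathbf u')\ge\lambda^{1-1/p}\,h(\mathbf u')>\eta.$$

These points tend to $\mathbf u$ as $\varepsilon\to0$, so the original point is not a local maximum. ∎

Hence $\ell_r$ is sparse for $r\le p$. For $r>p$ it violates part (1). This proves part (3). ∎

## B PROOF OF THEOREM 4.3 AND COROLLARY 4.4

### B.1 THE LOWER BOUNDS

**Lemma B.1.** *Let $(E^+,E^-)$ be sparse or tight, with $E^+$ Boolean. For every $a\in(0,1)$ there is $a_*\in[a,a^{1/p}]$ such that $g_n^+(a_*)=a_*$ for all $n$.*

**Proof:** As the positive instance, take the complete $m$-ary tree of depth $L$ with all leaves labelled $P_1$. Take negative instances $t^\beta$ and $(1-t)^\beta$, the last with weight $\varepsilon$. Then $h(0)=0$ and $h(1)=1$, so either guarantee gives $h\le1$. Letting $\varepsilon\to0$ shows that the $L$-fold iterate of $g_m^+$ at $a$ is at most $a^{1/p}$.

These iterates are nondecreasing in both $L$ and $m$. As $L\to\infty$ they converge to a fixed point $a_m$ of $g_m^+$, and the $a_m$ converge to some $a_*\in[a,a^{1/p}]$. For $m\ge n$ we have $a_m\le g_n^+(a_m)\le g_m^+(a_m)=a_m$. Let $m\to\infty$. ∎

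Now let $E$ be tight and $c_1,\dots,c_k\in\mathcal C\cup\{0\}$. Take the negative instance $E(c_1w_1^\beta,\dots,c_kw_k^\beta)$. For each $c_i>0$, take a positive instance $w_i^\alpha$ of weight $c_i$. Every rule has $h\le1$, so

$$E(c_1w_1^\beta,\dots,c_kw_k^\beta)\ge\sum_ic_iw_i^\alpha\tag{6}$$

on the whole simplex. Parts (1) and (2) follow from $E\ge\max$ when $\delta\ge1$, so assume $\delta<1$.

**Part (1).** Suppose $E$ were Boolean. Take $a_*$ from Lemma B.1 and let $n=\lceil a_*^{-1/\beta}\rceil$. Eq. 6 with $k=n$, all $c_i=1$ and uniform attention gives

$$n^{1-\alpha}\le g_n(n^{-\beta})\le g_n(a_*)=a_*<(n-1)^{-\beta}.$$

Since $a_*$ can be arbitrarily small, this holds for arbitrarily large $n$. That contradicts $\delta<1$.

So $c_0=g_m(1)>1$ for some $m$. Given $n$, choose the largest $j\ge0$ with $c=c_0^j\le n^\beta$. In Eq. 2, let $\theta$ be the conjunction of $j$ copies of $\exists z:R(y,z)$. It has value $c$ at a node with $m$ children and value $1$ at a node with one child. The derivation of Eq. 6 therefore also applies with all $c_i=c$. Uniform attention gives

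$$g_n(1)\ge g_n(cn^{-\beta})\ge cn^{1-\alpha}\ge n^{1-\delta}/c_0.$$

**Part (2).** By part (1), $\mathcal C$ is unbounded. Fix $c\in\mathcal C$ and take a large $C\in\mathcal C$. Apply Eq. 6 to $(c,C)$ with $w_1^\beta=Cw_2^\beta$. By homogeneity,

$$E(c,1)\ge cw_1^\delta+w_2^\delta\ge c-cw_2+w_2^\delta.$$

This exceeds $c$ when $w_2$ is small, which holds for large $C$. Lemma A.4 now extends Eq. 6 to all nonnegative $\mathbf c$.

For a positive vector $\mathbf a$, put $w_i=a_i^q/\sum_ja_j^q$ and $c_i=a_iw_i^{-\beta}$. Since $1+q\delta=q$, we get $E(\mathbf a)\ge\sum_ia_iw_i^\delta=\|\mathbf a\|_q$. Continuity covers vectors with zero entries.

**Part (4).** When $\alpha=\beta$, we can exchange the positive and negative instances used for Eq. 6. Every rule still has $h\le1$, so Eq. 6 is an equality. Given $\mathbf a\in[0,\infty)^n$, choose $c\in\mathcal C$ with $\sum_i(a_i/c)^{1/\alpha}\le1$. Put $c_i=c$ and $w_i=(a_i/c)^{1/\alpha}$, and give the remaining attention to an extra option with $c_{n+1}=0$. Then $E(\mathbf a)=\sum_ia_i$. The sum is tight by part (3), which we prove next.

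### B.2 ROUNDING

At an exposed gate, let $A_i,B_i$ be the values of $A,B$ when its attention vector is replaced by the $i$-th unit vector.

**Lemma B.2.** *Suppose that at every point and every exposed gate there are $\mu_i\ge0$ with*

$$A\le\sum_i\mu_iA_i,\qquad B\ge\sum_i\mu_iB_i.\tag{7}$$

*Then the objective is tight, and rounding takes at most one evaluation of $h$ per attention entry.*

**Proof:** Let $\eta$ be the largest value of $h$ among the unit vectors of the gate. If $\eta<\infty$, then $A_i\le\eta B_i$ for all $i$, so $A\le\eta B$. In either case, moving to the best unit vector does not decrease $h$. Repeat this from the root downwards. ∎

**Part (3).** Let $E=\ell_r$ with $r\le q$, and put $\mu_i=w_i^\alpha$. The first inequality of Eq. 7 follows from the statement about $A$ in Lemma A.5, which does not involve $E^-$.

For the second, let $f$ be a value in the negative evaluation on the path from the gate to the root, and let $f_i$ be its value at the $i$-th unit vector. We claim that

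$$f\ge\|(w_i^\beta f_i)_i\|_r.$$

At the gate this is $\|\cdot\|_1\ge\|\cdot\|_r$. Scaling preserves it. The quantifier preserves it because the $\ell_r$ norms over $i$ and over $y$ commute. The final sum preserves it by the triangle inequality. Hence $B\ge\|(w_i^\beta B_i)_i\|_r$.

Let $r'$ be the conjugate exponent of $r$. The condition $r\le q$ gives $1/r'\le\delta$, so $\|(w_i^\delta)_i\|_{r'}\le1$. Hölder's inequality now yields $\sum_iw_i^\alpha B_i\le B$, and Lemma B.2 applies. For $r>q$, the norm $\ell_r$ violates part (1). ∎

### B.3 PROOF OF COROLLARY 4.4

By induction on the formula, a rule with $n$ groundings has value $n^{1/r}$ under $\ell_r$, where the value is $0$ for $n=0$. So its score $h$ is within a factor $M^{1/r}$ of its odds in either direction. This proves (1).

For (2), use Eq. 2 with $L=1$, $k=2$ and empty $\theta$. Take positive instances $g_M(w_1^\alpha)$ and $w_2^\alpha$ with weights $1$ and $\lambda G$. Take negative instances $w_1^\beta$ and $g_M(w_2^\beta)$ with weights $G$ and $1$. The first rule has $h=1$ and odds $1/G$. The second has $h=\lambda$ and odds $\lambda G$. The final assertions follow from Theorem 4.2 on letting $\lambda\to1$. ∎

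## C PROOF OF THEOREM 4.5 AND PROPOSITIONS 4.6 AND 4.7

**Proof of Theorem 4.5.** On Boolean inputs, the product is conjunction and both maps in Eq. 1 are disjunction. This proves (1).

For (2), apply Lemma A.5 at an exposed gate. Convexity and homogeneity give $A\le\sum_iu_iA_i$. Since $\sum_iu_i\le1$ and $B(\mathbf 0)\ge0$, concavity gives $B\ge\sum_iu_iB_i$. By Lemma B.2 and part (1), rounding produces a rule with odds at least $h(\mathbf w)=e^{-\mathcal L(\mathbf w)}$. This is the stated precision bound.

Part (3) is a case of Lemma A.6.

For (4), fix a rule and one of its groundings at a positive instance. The literals of this grounding have value $1$. Going up the tree, their positivity is preserved by products, by maxima and by gates with positive weights. ∎

**Proof of Proposition 4.6.** Take $a_*$ from Lemma B.1, which can be arbitrarily small. The function $b\mapsto E^+(a_*,b)$ equals $a_*$ for $b\le a_*$ and is at least $b$ for $b\ge a_*$. So it is not differentiable at $a_*$.

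Now suppose the pair is sparse and $E^+$ comes from a continuous t-conorm $\oplus$. For $a\in(0,1]$, let $b=\lim_mg_m^+(a)\in[a,1]$. Associativity and continuity give $b\oplus b=\lim_mg_{2m}^+(a)=b$. Hence $g_m^+(b)=b$ for all $m$. Lemma A.1 gives $g_m^+(a)\,a^{-1/p}\le b\cdot b^{-1/p}$, and letting $m\to\infty$ yields $b\le a$. So $g_m^+(a)=a$ for all $m$ and $a$, and monotonicity gives $E^+=\max$. ∎

**Proof of Proposition 4.7.** All values remain in $[0,1]$, and at a discrete point both evaluations of the root give the truth value of the selected rule. Fix a gate, and let $F_i^\pm$ denote values at its $i$-th unit vector. We claim that every node on the path from the gate to the root satisfies

$$F^+\le\sum_iw_iF_i^+,\qquad F^-\ge\sum_iw_iF_i^-.$$

At the gate this follows from $w_i^\alpha\le w_i$ and $\beta=1$. Conjunctions and other gates act as nondecreasing affine maps, so they preserve both inequalities. Quantifiers preserve them because $E^+$ is convex, $E^-$ is concave, and both are nondecreasing. A negation exchanges the two inequalities. Thus Eq. 7 holds with $\mu_i=w_i$, and Lemma B.2 completes the proof. ∎
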